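# Completeness Theorems for Diagonal Arguments under Borel Criteria of Inductive Success

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

One proves an inductive problem solvable by exhibiting a scientist. One usually proves it unsolvable by exhibiting a *demon*: a strategy that watches the conjectures of an arbitrary scientist and feeds her data on which she fails. The technique goes back to Gold [6] and Putnam [21]. Kelly [12] characterized semi-detection, detection and identification over arbitrary sets of data presentations, and observed that such characterizations give little help with negative results. With his Question 2.5 he asked, in effect, whether the demon technique is complete for semi-detection.

Kelly's larger aim was a theory independent of any one paradigm, and semi-detection is only one criterion of success. A scientist may be allowed to vacillate, to work in a team, or to be right with some limiting frequency. She may also face a deadline or a bound on retractions. The general question is whether every unsolvable problem has a demon, *whatever the criterion*.

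When the criterion and the problem are Borel and there are finitely many hypotheses, Borel determinacy [18] answers the question; see [13] for the connection with games. For analytic background knowledge, the corresponding appeal to determinacy requires large cardinals [7]. For arbitrary background knowledge it invokes the full axiom of determinacy. These assumptions have been avoided for particular kinds of criteria. For analytic sets, the theorem of Kechris, Louveau and Woodin [11] covers semi-detection, and Solecki's covering theorem [24] covers identification in the limit (compare [20]). The former extends to all sets in Solovay's model [3, 22]. The most general result known to us is due to Louveau and Saint Raymond [16, 17]. It covers analytic problems with two answers, provided that the sets of conjecture sequences acceptable for the two answers are complementary Borel sets. Its proof runs through the classification of the Borel Wadge classes.

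In this paper we prove completeness for *every* Borel criterion involving finitely many hypotheses, which may overlap in any way. For analytic problems this is a theorem of ZFC. For **Σ**¹₂ problems it is equivalent to the countability of ω₁^{L[a]} for every real a. For arbitrary problems it holds in Solovay's model, and its consistency strength is exactly one inaccessible cardinal. The same results hold with infinitely many hypotheses for a class of vacillatory criteria that includes Kelly's identification. We also show that, for a finite Borel partition into hypotheses, analytic background knowledge is equivalent to Borel background knowledge under all criteria at once. Throughout, scientists are deterministic and need not be computable.

The proof uses no classification of criteria. We allow the scientist to consult a sequence that is generic in the sense of Baire category. For any Borel criterion, an analytic problem either has a demon or is solved by such a *generic scientist*. We then prove a Ramsey theorem which shows that, with finitely many hypotheses, the generic sequence can be eliminated. The closest work on this second step is the structure theory of Borel finite partitions, due to van Engelen, Miller and Steel [4] and Kihara and Montalbán [14], together with its consequences for effectivity [15] and for preservation under open maps [23]. We borrow from [4] the device of composing infinitely many strategies.

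## 2. Criteria, Scientists and Demons

Let 𝒩 = ω^ω, and let ω* be the set of finite sequences of natural numbers. For t ∈ 𝒩, let t[n] = (t₀, …, t_{n−1}). We follow [10] for descriptive set theory and [8] for forcing.

Inquiry proceeds in rounds. In round n the scientist makes a conjecture y_n, and then nature presents a datum t_n. A *scientist* is a map φ: ω* → ω, and we write

φ(t) = (φ(t[0]), φ(t[1]), …).

A *strategy for nature* is a map δ: ω* → ω, and we write

δ(y) = (δ(y[1]), δ(y[2]), …).

Let W be a space of possible *truths*. We take W to be a closed subset of 𝒩, which allows for finite sets, ω and 2^ω. A *criterion* is a relation S ⊆ W × 𝒩. We read S(w, y) as saying that the conjecture sequence y is acceptable when the truth is w. The criterion is *finite* if W is finite. A *problem* is a set A ⊆ 𝒩 × W, listing the pairs of data and truth that background knowledge leaves open. Relative to S, define

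> φ *solves* A ⇔ ∀(t, w) ∈ A, S(w, φ(t)).
>
> δ is a *demon* for A ⇔ ∀y ∃w [(δ(y), w) ∈ A and ¬S(w, y)].

For example, given background knowledge K ⊆ 𝒩 and finitely many hypotheses, let c(t) be the set of hypotheses adequate for t. The associated problem is

A(K, c) = {(t, c(t)): t ∈ K}.

It is analytic when K is analytic and the hypotheses are Borel.

Call h: 𝒩 → 𝒩 a *contraction* if h(t)[n+1] depends only on t[n]. Each scientist φ is a contraction, and so is each δ∘φ. For contractions h₀, h₁, …, the finite sequence (h₀∘…∘h_{n−1})(t)[n] is independent of t. These finite sequences converge to a point lim(h₀, h₁, …), and

(1) lim(h₀, h₁, …) = h₀(lim(h₁, h₂, …)).

In particular, every contraction has a fixed point.

**Fact 2.1:** A problem with a demon is unsolvable.

Proof: Given a demon δ and a scientist φ, take t with t = δ(φ(t)). Then φ fails on some (t, w) ∈ A. ■

By a *Lévy extension* we mean a generic extension by Col(ω, <κ), where κ is inaccessible in the ground model. Say that a set is *tame* if one of the following holds.

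(a) It is analytic.

(b) It is **Σ**¹₂, and ω₁^{L[a]} is countable for every real a.

(c) It is definable from reals and ordinals, and the universe is a Lévy extension.

**Theorem 2.2, Completeness of Demons:** Let S be a finite Borel criterion and let A be tame. Then

> A is unsolvable ⇔ A has a demon.

The proof occupies Sections 3, 4 and 5.

**Corollary 2.2.a:** If ZFC is consistent with an inaccessible cardinal, then ZF + DC is consistent with the statement that, under every finite Borel criterion, every unsolvable problem has a demon.

Proof: Take L(ℝ) of a Lévy extension [25]. All its problems fall under (c), and it contains all scientists and strategies. ■

**Corollary 2.2.b:** In ZFC, every game of inquiry in which nature's winning set has the form (A₁ × B₁) ∪ … ∪ (A_k × B_k) is determined, where the A_i are analytic sets of data sequences and the B_i are Borel sets of conjecture sequences.

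Proof: Let A = {(t, i): t ∈ A_i}, and let S(i, y) ⇔ y ∉ B_i. ■

## 3. Generic Scientists

Give the set of scientists the product topology. A *generic scientist* is a continuous map z ↦ φ_z from a nonempty Polish space Z to the set of scientists. Define

> (φ_z) *solves* A ⇔ ∀(t, w) ∈ A, {z: S(w, φ_z(t))} is comeager in Z.

Every nonempty Polish space is a continuous open image of 𝒩, so we may always take Z = 𝒩.

The comeager set may depend on (t, w), and this can be a real advantage. Let W = 𝒩, let S(w, y) ⇔ y ≠ w, and let A = {(t, t): t ∈ 𝒩}. The demon who copies the conjectures defeats every scientist. Yet the generic scientist φ_z(t) = z solves A.

To handle an analytic problem, we would like nature to supply a witness that her data are permitted. But a witness played openly gives information to the scientist. So we let nature encode it in a way that the criterion is too coarse to detect. The encoding is the familiar one by structures that agree up to a high quantifier rank; compare Ash and Knight [1].

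**Lemma 3.1:** For each countable α ≥ 1 there are a Borel set D ⊆ 𝒩, a Borel map d: D → 𝒩, a nonempty Polish space Z, and a continuous e: Z → 𝒩 such that for every u ∈ 𝒩 and every **Π**⁰_α set B ⊆ 𝒩,

> d⁻¹(u) ⊆ B ⇒ e⁻¹(B) is comeager in Z.

Proof: Consider structures with universe ω for the language {<, P₀, P₁, …}, where the P_n are unary. Identify the space of these structures with 2^ω ⊆ 𝒩. The Polish group Z of permutations of ω acts continuously on it. We use two classical facts.

(Vaught [27]) There is a countable β, depending only on α, such that for each **Π**⁰_α set B the set

B* = {𝔄: g·𝔄 ∈ B for comeager many g ∈ Z}

is defined by a sentence of L_{ω₁ω} of quantifier rank at most β.

(Karp [9]) For each countable β there is a countably infinite ordinal γ such that the orders γ·m, for 1 ≤ m < ω, satisfy the same infinitary sentences of quantifier rank at most β.

Take these β and γ. For u ∈ 𝒩, let 𝔄_u be a disjoint union of linear orders P₀, P₁, …, where P_n has type γ·(u_n + 1). Playing the back-and-forth game separately in each P_n shows that all the 𝔄_u satisfy the same sentences of rank at most β.

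Let D consist of the copies of the 𝔄_u, and let d send each copy of 𝔄_u to u. Both are Borel, since having a given countable order type is a Borel property. Fix 𝔄 ∈ D and put e(g) = g·𝔄. If d⁻¹(u) ⊆ B, then the copies of 𝔄_u belong to B*. Hence 𝔄 ∈ B*, which says that e⁻¹(B) is comeager. ■

**Theorem 3.2:** Under any Borel criterion, every analytic problem has a demon or is solved by a generic scientist.

Proof: Let S be **Π**⁰_α, and take D, d, Z and e from the lemma. We may suppose that A is nonempty. Let u ↦ (f(u), f′(u)) map 𝒩 continuously onto A.

Modify the game of inquiry so that nature plays a second number r_n along with each t_n. Nature wins just in case

r ∈ D, f(d(r)) = t, and ¬S(f′(d(r)), y).

This game is Borel, and hence determined [18]. If nature has a winning strategy, then deleting r from it yields a demon.

Otherwise the scientist has a winning strategy, producing y = ψ(t, r). Put φ_z(t) = ψ(t, e(z)). This is a generic scientist. Given (t, w) ∈ A, choose u with (f(u), f′(u)) = (t, w), and let

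B = {r: S(w, ψ(t, r))}.

The set B is **Π**⁰_α. It includes d⁻¹(u), because ψ wins. So e⁻¹(B) is comeager, as required. ■

## 4. A Characterization of Solvability over Arbitrary Sets

We now show that generic scientists have no advantage under finite Borel criteria. For z ∈ 𝒩 and x ∈ 𝒩^ω, let z⌢x = (z, x₀, x₁, …).

**Theorem 4.1, Generic Shift Theorem:** Let c be a Borel map from 𝒩^ω to a finite set. Then there is an x such that {z: c(z⌢x) = c(x)} is nonmeager.

Proof: We obtain x by a forcing that combines Mathias forcing [19] with Cohen forcing in each coordinate. Steps 1–3 adapt the method of Galvin and Prikry [5]. Fix a countable transitive model M of a sufficient fragment of ZFC containing a code for c. Until Step 4 we work in M.

For infinite B ⊆ ω, let [B] be the set of infinite subsets of B, with the topology inherited from 2^ω. For finite a, let B/a be the set of elements of B above all elements of a. When B = B/a, let

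[a, B] = {a ∪ X: X ∈ [B]}.

Let Nⁱ be the set N with its first i elements deleted. The *tails* of (a, B) are the sets Nⁱ with N ∈ [a, B] and i ∈ ω. A tail is *free* if it belongs to [B], and *bound* otherwise. Which kind it is depends only on its least element.

A *condition* is a triple (a, B, s), where s is a locally constant map from the tails of (a, B) to ω*. We call a the *trunk*. The intended meaning is that the generic set N lies in [a, B] and that x_i extends s(Nⁱ) for every i. Accordingly, define

> (a′, B′, s′) ≤ (a, B, s) ⇔ [a′, B′] ⊆ [a, B] and s′(X) ⊇ s(X) for every tail X of (a′, B′).

We write s also for its restrictions.

Fix i. By local constancy, we can lengthen the trunk of any condition until it has more than i elements and s(Nⁱ) is the same for all N ∈ [a, B]. We can then extend this common value as we please. So in a generic filter these common values converge to a point x_i ∈ 𝒩. Let ẋ name the sequence (x_i). A condition *decides* if it forces a value for c(ẋ). We claim that some condition with empty trunk decides.

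Relative to a condition (∅, C, s), call a finite set a ⊆ C *good* if some deciding condition with trunk a lies below (a, C/a, s). Call such a condition a *witness* for a.

*Step 1. There is a condition (∅, C, s) relative to which every good a has a witness (a, C/a, s_a) such that s_a = s on free tails.*

Start with any condition with empty trunk. At stage m, the set b of the first m elements of the current C has been frozen. Consider in turn each a ⊆ b with max a = max b; at stage 0 consider only a = ∅. Suppose that a is currently good, with witness (a, B′, s′). Then replace C by b ∪ B′, replace s by s′ on [B′], and retain s on the rest of [b ∪ B′]. This strengthens the current condition. At the end of the stage, freeze the next element of C.

Let C be the set of all frozen elements. Once min X is frozen, the value s(X) never changes. So the limit s is defined and locally constant on [C], and (∅, C, s) extends all the earlier conditions.

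Suppose that a is good relative to the limit. Then it was good when it was considered, and a witness (a, B′, s′) was chosen. Let s_a be s′ on the bound tails of (a, C/a), and the limit s on the free tails. Then (a, C/a, s_a) extends (a, B′, s′), so it decides. It also extends (a, C/a, s), since s has not changed on bound tails since a was considered. This completes Step 1. Fix this (∅, C, s).

*Step 2. If a ∪ {n} is good for infinitely many n ∈ C/a, then a is good.*

Write q_n = (a ∪ {n}, C/{n}, s_n) for the witnesses given by Step 1. There is an infinite E ⊆ C/a such that all q_n with n ∈ E force the same value j.

Every tail of (a, E) has the form X = b ∪ X′, where b is a possibly empty final segment of a, and X′ ∈ [E]. Put s′(X) = s_n(X), where n = min X′. Then s′ is locally constant, and (a, E, s′) ≤ (a, C/a, s).

For each n ∈ E we have (a ∪ {n}, E/{n}, s′) ≤ q_n. Indeed, on its bound tails s′ = s_n, and on its free tails s′(X) ⊇ s(X) = s_n(X). Every extension of (a, E, s′) is compatible with one of these conditions. Hence (a, E, s′) forces the value j, and a is good.

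*Step 3. The empty set is good.*

Suppose not. By Step 2 we can choose, one element at a time, an infinite C′ ⊆ C with no good finite subset. Some extension (a, B, s′) of (∅, C′, s) decides. But then a ⊆ C′ is good, a contradiction.

So, changing notation, let (∅, C, s) force c(ẋ) = j.

*Step 4. The shift.*

Let n = min C. Let ℙ₀ consist of the conditions (a, B, s′) with min(a ∪ B) > n. Let ℙ₁ consist of the conditions whose trunk has least element n. Both sets are closed under extension.

For v ∈ ω* and q = (a, B, s′) ∈ ℙ₀, let v∗q = ({n} ∪ a, B, s″), where s″ has the constant value v on tails with least element n and agrees with s′ on the others. The map (v, q) ↦ v∗q is an order isomorphism from ω* × ℙ₀ onto a subset of ℙ₁. This subset is dense, by local constancy.

Choose v∗q ≤ ({n}, C/{n}, s). Then *both* v∗q and q extend (∅, C, s). Let G be an M-generic filter containing q, and let x be its sequence. Then c(x) = j.

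Let z ⊇ v be Cohen generic over M[G]. By the product lemma, z and G ∩ ℙ₀ give an M-generic filter on ω* × ℙ₀. Its image generates an M-generic filter that contains v∗q and has sequence z⌢x. So c(z⌢x) = j. Since M[G] is countable, such z are comeager among the extensions of v. ■

**Theorem 4.2, Characterization of Solvability:** Let S be a finite Borel criterion, and let A be an arbitrary problem. Then

> A is solvable ⇔ A is solved by a generic scientist.

Proof: ⇒ Take φ_z to be constant in z.

⇐ Let (φ_z), z ∈ 𝒩, solve A. Define

U(t) = {w: S(w, φ_z(t)) for comeager many z}.

Category quantifiers preserve Borel sets [10, 16.1]. So A′ = {(t, w): w ∈ U(t)} is a Borel problem including A. Since W is finite, the game of inquiry for A′ is Borel. If the scientist has a winning strategy, we are done. Otherwise A′ has a demon δ.

Put h_z = δ∘φ_z, and fix t. For comeager many z, the sequence φ_z(t) is acceptable for every w ∈ U(t). Since δ is a demon, it is unacceptable for some w ∈ U(h_z(t)). Therefore

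(2) for every t, U(h_z(t)) ≠ U(t) for comeager many z.

For x ∈ 𝒩^ω, let τ(x) = lim(h_{x₀}, h_{x₁}, …). The map τ is continuous, and τ(z⌢x) = h_z(τ(x)) by (1). So c = U∘τ is a Borel map to a finite set. By (2), for every x we have c(z⌢x) ≠ c(x) for comeager many z. This contradicts Theorem 4.1. ■

Theorems 3.2 and 4.2 prove Theorem 2.2 for analytic problems.

## 5. Completeness beyond Analytic Sets

In a Lévy extension, generic solvability of a definable problem can be tested on its analytic parts. The counting argument in the proof is due to Stern [26].

**Proposition 5.1:** Suppose that the universe is a Lévy extension. Let S be any Borel criterion, and let A be definable from reals and ordinals. If every analytic subset of A is solved by a generic scientist, then so is A.

Proof: Let M be the ground model and κ the inaccessible. Call a poset *small* if it lies in V_κ of M. We use the following facts [25].

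(i) For each real b, the universe is also a Lévy extension of M[b].

(ii) Each real lies in M[H] for some generic H on a small poset. Every such M[H] contains only countably many subsets of any small poset.

(iii) For each set A of reals definable from parameters in M, there is a formula ψ, with parameters in M, such that r ∈ A ⇔ M[r] ⊨ ψ(r).

By (i), we may suppose that M contains the parameters of A and codes for W and S. Write r for a pair (t, w). Fix in M a code for the Borel set

Suc = {(φ, (t, w)): S(w, φ(t))}

that builds it from clopen rectangles by complements and countable intersections.

*Formulas.* In M, form infinitary formulas from the atoms "r ∈ O", for clopen O, using negation and conjunctions of arbitrary sets of formulas. For each β < κ there are fewer than κ formulas of depth at most β.

Let ℚ be a poset in M, and let φ̇ be a ℚ-name for a scientist. For q ∈ ℚ and each set B occurring in the code of Suc, define a formula θ(B, q) as follows.

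> θ(O′ × O, q) is "r ∈ O" if q forces φ̇ ∈ O′, and is "r ∈ ∅" otherwise.
>
> θ(complement of B, q) = ⋀{¬θ(B, q′): q′ ≤ q}.
>
> θ(⋂B_n, q) = ⋀{θ(B_n, q): n ∈ ω}.

By induction on the code, for every r in a generic extension M[H],

(3) r satisfies θ(B, q) ⇔ q forces (φ̇, r) ∈ B over M[H].

The depth of θ(Suc, q) is bounded by an ordinal β < κ that depends only on the code. In particular, β does not depend on ℚ or φ̇.

*An analytic subset.* An *A-name* is a pair (ℙ, ṙ) such that ℙ is small and forces M[ṙ] ⊨ ψ(ṙ). By (ii) and (iii), the elements of A are exactly the values of A-names under M-generic filters.

The *type* of an A-name is the set of formulas of depth at most β that ℙ forces ṙ to satisfy. There are fewer than κ types. Choose in M one representative name of each type. Let A₀ be the set of values of the representatives under M-generic filters.

The M-generic filters on a small poset form a Polish space, on which the value of a name for a real is a continuous function. There are only countably many representatives, since κ = ω₁. So A₀ is an analytic subset of A. Let (φ_z), z ∈ 𝒩, solve A₀.

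*A generic scientist for A.* By (ii), a code for (φ_z) lies in M[g], for some generic g on a small poset ℚ₀. Let (ℙ, ṙ) be a representative, and let H be ℙ-generic over M[g]. The value r of ṙ lies in A₀. So (φ_z, r) ∈ Suc for every z that is Cohen generic over M[g][H].

Such generics exist through every condition. Hence, over M[g], the product of Cohen forcing with ℙ forces (φ_ż, ṙ) ∈ Suc. Some q₀ ∈ g forces that this holds for all representatives.

Let ℚ be the product of Cohen forcing with the part of ℚ₀ below q₀. Let φ̇ be the ℚ-name for φ_z, and let θ = θ(Suc, 1). For each representative, ℚ × ℙ forces (φ̇, ṙ) ∈ Suc. By the product lemma and (3), ℙ forces ṙ to satisfy θ. Thus θ belongs to every type, and so *every* r ∈ A satisfies θ.

Let Z′ be the space of M-generic filters on ℚ. The map sending each filter to the value of φ̇ is a generic scientist. Given r ∈ A, take M[H] containing r as in (ii). The filters generic over M[H] are comeager in Z′. By (3), each of them yields a scientist who succeeds on r. ■

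**Theorem 5.2:** Under any Borel criterion, every tame problem has a demon or is solved by a generic scientist.

Proof: Case (a) is Theorem 3.2. A demon for a subset of A is a demon for A, so case (c) follows from Theorem 3.2 and Proposition 5.1.

In case (b), write A as the projection of a coanalytic set A⁺ ⊆ 𝒩 × (W × 𝒩). Regard A⁺ as a problem under the criterion S⁺((w, u), y) ⇔ S(w, y). It has the same demons and generic solutions as A. Let the real a code W, S and A⁺. Consider the statement:

(4) Either a generic scientist solves A⁺, or some analytic subset of A⁺ is solved by no generic scientist.

This statement is Σ¹₃(a). Indeed, it is Π¹₂ to say that a coded generic scientist solves A⁺. It is Π¹₁ to say that a coded analytic set is included in A⁺, and Π¹₂ to say that no generic scientist solves that set.

The hypothesis of (b) implies that κ = ω₁ is inaccessible in L[a]. By Proposition 5.1, Col(ω, <κ) forces (4) over L[a]. A witness appears in an intermediate extension by a small poset, where (4) holds by Shoenfield absoluteness. So some condition in a small poset forces (4) over L[a].

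In the actual universe there is an L[a]-generic filter containing that condition, since only countably many dense sets must be met. By Shoenfield absoluteness again, (4) is true. Its first alternative gives a generic scientist. Its second gives a demon, by Theorem 3.2. ■

Theorem 2.2 now follows from Fact 2.1, Theorem 4.2 and Theorem 5.2.

## 6. Applications of the Theorems

**Example (Semi-Detection):** Let P be a hypothesis and K the background knowledge, with the associated problem tame. A conjecture sequence is to converge to 1 just in case t ∈ P. If P is not semi-detectable over K, then Theorem 2.2 gives a demon δ.

The set K′ = δ(2^ω) is a compact subset of K. Both P and its complement are dense in it, and K′ − P is a countable set {t⁰, t¹, …}. Given an initial segment σ of a point of K′ ∩ P, let ζ(σ) be a longer segment of that point which rules out tⁱ for all i ≤ lh(σ). Any sequence that follows ζ infinitely often lies in K′ ∩ P. So K′ and ζ are the tree and extension function sought in [12]. For analytic problems this conclusion also follows from [11].

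**Example (Teams, Frequencies and Degrees of Belief):** Fix finitely many Borel hypotheses, possibly overlapping, and analytic background knowledge. We may require that at least m of n scientists converge to adequate hypotheses. We may require that adequate hypotheses be conjectured with lower density at least p. Or we may require that rational degrees of belief in the adequate hypotheses tend to 1 in total. We may combine these demands with one another, with deadlines, and with bounds on retractions that depend on the truth. Each result is a finite Borel criterion, so each has a completeness theorem in ZFC.

**Example (Identification):** Now allow infinitely many truths. Call a criterion S *vacillatory* if

(i) S(w, y) implies that y has finite range;

(ii) changing finitely many terms of y does not affect S(w, y); and

(iii) for each finite F ⊆ ω, there are only finitely many distinct sets S(w, F) = {y ∈ F^ω: S(w, y)}.

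Kelly's identification is vacillatory: w ⊆ ω is the set of adequate hypotheses, and y must converge to an element of w. So is the requirement that y eventually move among at most k elements of w.

**Theorem 6.1, Completeness for Vacillatory Criteria:** Under any vacillatory Borel criterion, every unsolvable tame problem has a demon.

Proof: By Theorem 5.2, it suffices to turn a generic solution (φ_z), z ∈ 𝒩, of A into a solution. For v ∈ ω* and finite F ⊆ ω, let

C(v, F) = {t: φ_z(t) ∈ F^ω for all z ⊇ v}.

These sets are closed. If (t, w) ∈ A, then by (i) the closed sets {z: φ_z(t) ∈ F^ω} have comeager union. One of them has interior, so t lies in some C(v, F).

Fix v and F. Take the finitely many sets S(w, F) as truths, and call y acceptable for such a set if y belongs to it. The family (φ_z), z ⊇ v, solves the problem

{(t, S(w, F)): (t, w) ∈ A and t ∈ C(v, F)}.

By Theorem 4.2, some scientist ψ_{v,F} solves it too.

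Now use the pointer method of [12]. Enumerate the pairs (v, F). On input t[n], follow ψ_{v,F} for the first pair such that C(v, F) contains an extension of t[n]. If there is no such pair, conjecture 0. For (t, w) ∈ A, the pointer converges to the first pair with t ∈ C(v, F), because the sets are closed. Success follows from (ii). ■

**Example (Conditional Complexity):** The central idea of [12] is to measure hypotheses relative to background knowledge. We can now ask whether complicated knowledge creates new degrees of difficulty. Fix a finite W, and define

> A ≼ A′ ⇔ for some strategy δ for nature, (t, w) ∈ A implies (δ(t), w) ∈ A′.

If φ solves A′, then φ∘δ solves A. This holds for every criterion, Borel or not.

**Fact 6.2 (van Engelen, Miller and Steel [4]):** For finite W, the Borel problems are well-quasi-ordered by ≼.

Proof: Suppose that A_i ⋠ A_j whenever i < j. Write A_i(t) = {w: (t, w) ∈ A_i}. By Borel determinacy there are scientists φ_{ij} such that A_i(φ_{ij}(t)) ⊄ A_j(t) for all t. For N = {n₀ < n₁ < …}, put t_N = lim(φ_{n₀n₁}, φ_{n₁n₂}, …). By (1), the finite Borel coloring N ↦ A_{n₀}(t_N) always separates N from N¹. But by the Galvin–Prikry theorem [5], it is constant on some [B]. ■

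**Theorem 6.3, Reduction to Borel Background Knowledge:** Let W be finite, let c: 𝒩 → W be Borel, and let K be tame. Then there is a Borel K′ ⊇ K with A(K′, c) ≼ A(K, c). Hence the two problems are solvable under exactly the same criteria.

Proof: By Fact 6.2, choose a Borel K′ ⊇ K for which A(K′, c) is ≼-minimal. Add a new truth ∞, and define a finite Borel criterion by

S(w, y) ⇔ c(y) ≠ w, for w ∈ W;  S(∞, y) ⇔ y ∈ K′.

Apply Theorem 2.2 to the problem A(K, c) ∪ (𝒩 × {∞}). A demon for it sends each y ∈ K′ to a point of K with the same value of c. This is the required reduction.

Suppose instead that φ solves it. Then φ maps 𝒩 into K′, and

K″ = {t ∈ K′: c(φ(t)) ≠ c(t)}

is a Borel set between K and K′. By minimality, some δ witnesses A(K′, c) ≼ A(K″, c). Take t with t = δ(φ(t)). Since φ(t) ∈ K′, we have t ∈ K″ and c(t) = c(φ(t)). This contradicts the definition of K″. ■

**Corollary 6.3.a:** For every finite criterion, Borel or not, there is a finite list of unsolvable Borel problems A₁, …, A_m such that, for all tame K and Borel c,

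> A(K, c) is unsolvable ⇔ A_i ≼ A(K, c) for some i.

Proof: By Fact 6.2, the unsolvable Borel problems have finitely many minimal elements up to equivalence, and each unsolvable Borel problem lies above one of them. Apply Theorem 6.3. ■

## 7. Limits of the Theorems

Theorem 2.2 assumes that the problem is tame, that the criterion is finite, and that the criterion is Borel. None of these assumptions can simply be dropped. The first argument is standard.

**Proposition 7.1 (ZF + DC):** If P ⊆ 𝒩 is uncountable and has no perfect subset, then the problem of semi-detecting P over 𝒩 is unsolvable and has no demon.

Proof: If P is semi-detectable, then it is a countable union of closed sets, and hence countable.

Suppose that δ is a demon. Let Y be the set of sequences that do not converge to 1. Then δ(y) ∈ P ⇔ y ∈ Y. The analytic set δ(Y) ⊆ P is countable, so Y = δ⁻¹(δ(Y)) is **Σ**⁰₂. But Y is a dense **Π**⁰₂ set with dense complement. This contradicts the Baire category theorem. ■

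The axiom of choice provides such a set P. If ω₁^{L[a]} is uncountable for some a, there is a coanalytic one. And in ZF + DC, the absence of such sets implies that ω₁ is inaccessible in L [8]. So the assumption in case (b) is equivalent to completeness for **Σ**¹₂ problems under all finite Borel criteria, and the inaccessible in Corollary 2.2.a is necessary.

The next argument uses a copying device like that in Brattka's discontinuity problem [2].

**Proposition 7.2:** There is a Borel criterion with countably many truths for which completeness over analytic problems implies analytic determinacy.

Proof: Read each conjecture y_n as a pair (y′_n, y″_n). The truths are ∞ and the pairs (n, m) of natural numbers. Define

> S((n, m), y) ⇔ y′_{n+1} = m.
>
> S(∞, y) ⇔ y′_{n+1} ≠ y″_n for some odd n.

Consider the game in which player I chooses the even terms of t, player II chooses the odd terms, and I wins if t lies in the analytic set C. Let

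A = {(t, (n, t_n)): t ∈ 𝒩, n ∈ ω} ∪ (C × {∞}).

A scientist who solves A must always have y′_{n+1} = t_n. So for each t ∈ C there is an odd n with t_n ≠ y″_n. Hence II wins by playing y″_n at each odd n.

Suppose instead that δ is a demon. Player I runs δ, setting y′_{n+1} equal to its output t_n, and setting y″_n equal to II's move when n is odd. The remaining entries of y are 0. At even n he plays t_n. The demon can win only through the truth ∞. So t ∈ C, and t_n is II's move for every odd n. Hence I wins. ■

Finally, let C be a complete coanalytic set, and take the criterion S(1, y) ⇔ y ∈ C and S(0, y) ⇔ y ∉ C. Let c be the characteristic function of an analytic set P that is not Borel. Then A(𝒩, c) is unsolvable, since a solution would make P coanalytic. A demon would reduce the complement of C to P, making P complete analytic.

Harrington [7] showed that analytic determinacy implies the existence of 0#, and that the completeness of all non-Borel analytic sets implies it as well. So in a Lévy extension of L, completeness fails for tame problems both under a Borel criterion with countably many truths and under a non-Borel criterion with two.

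The theorem of Louveau and Saint Raymond is provable in second-order arithmetic, whereas our proof uses Borel determinacy.

**Question 7.3:** Is the analytic case of Theorem 2.2 provable in second-order arithmetic?

## 8. Conclusion

With finitely many hypotheses, diagonal arguments are complete for every Borel criterion of success. The same is true of vacillatory Borel criteria with infinitely many hypotheses. These results hold in ZFC for analytic problems, and in Solovay's model for arbitrary problems. They have a common explanation: when a tame problem has no demon, a generic scientist solves it, and under these criteria a generic scientist can be replaced by an ordinary one.
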